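# Kernel ICA by the First Kernel Canonical Correlation: Failure of Root-n Consistency, Exact Rate and Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel independent component analysis (kernel ICA) separates sources by minimizing a kernel measure of dependence. Its basic version minimizes the first kernel canonical correlation. As far as we know, the convergence rate of this estimator has not been determined. We first approximate the contrast by the largest eigenvalue of a Gaussian matrix of growing size with a finite-rank perturbation. Second, we compute the influence of the perturbation on that eigenvalue. Finally, we show that the estimation error has exact order $\sqrt{N/n}$, where $N$ is the effective dimension set by the regularization. Over the range of regularization considered, the estimator is therefore root-$n$ consistent if and only if the regularization stays bounded away from zero. For polynomially decaying regularization, the rate is $\sqrt{\log n/n}$ for Gaussian mixture sources and $\sqrt{\log n/(n\log\log n)}$ for bounded sources with finite Fisher information. For two sources we also obtain the limit law, which has bounded support. If the two sources have the same distribution, its density after scaling is $(1-x^2)/(1+x^2)^2$ on $(-1,1)$.

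**Keywords:** Kernel canonical correlation, Independent component analysis, Kernel covariance operator, Convergence rate, Random matrices.

## 1. Introduction

Positive definite kernels provide nonparametric measures of dependence that can be computed by linear algebra, and these measures have served unsupervised learning for over two decades [1, 2]. A leading example is the kernel ICA of Bach and Jordan [1]. It whitens the data and then seeks the rotation whose components are least dependent. Two contrasts were proposed: the **first kernel canonical correlation** and the kernel generalized variance. This paper concerns the first.

Large-sample theory is available for several other ICA methods. Root-$n$ consistent estimators were given in [3, 4]. Chen and Bickel [5] constructed an efficient estimator, and conjectured that the kernel generalized variance can also be efficient under suitable regularization. Recent work treats optimally weighted characteristic functions [6] and distance covariance [7]. None of these analyses covers a contrast that is an extreme eigenvalue.

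For kernel canonical correlation analysis itself, consistency is known when the regularization parameter satisfies $\kappa\to0$ and $n^{1/3}\kappa\to\infty$ [8]. This gives no rate for ICA. At the true demixing matrix all population canonical correlations vanish, so there is no isolated population eigenvalue around which to expand.

The closest technical work is in random matrix theory. A finite-rank perturbation below a critical size barely moves the largest eigenvalue of a Wigner or Wishart matrix [9, 10, 11]. For ICA we need the small remaining displacement as a function of the perturbation, for a matrix with zero blocks and arbitrarily small weights.

This paper makes three contributions. First, we reduce the contrast to such a matrix. Second, we compute the displacement, using Gaussian integration by parts in place of a local law. Finally, we derive the exact rate for any number of sources and the limit law for two. For the sources considered, every regularization schedule allowed in [8] destroys root-$n$ consistency.

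Section 2 defines the estimator. Sections 3 and 4 state the approximation and perturbation results, and Section 5 states the main theorems. Section 6 gives examples and Section 7 concludes. The proofs are in Appendix A.

## 2. Kernel covariance operators and kernel ICA

### 2.1. Basic notions

We observe i.i.d. copies $X_t=\mu+AS_t$, $t\le n$, of $X=\mu+AS\in\mathbb R^m$. Here $m\ge2$ is fixed, $A$ is nonsingular, and the components $S_i$ of $S$ are independent with mean zero and variance one. We write $S_{ti}$ for the $i$th source in observation $t$, $\delta=n^{-1/2}$, and $|\cdot|$ for the Euclidean or Frobenius norm. Unmarked norms of operators are operator norms. Our first assumption is the following.

**(i)** Each $S_i$ has a finite fourth moment and an absolutely continuous density $p_i$. Its score $\psi_i=-p_i'/p_i$ satisfies $J_i=\mathbb E\psi_i(S_i)^2<\infty$. At most one source is Gaussian.

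Let $s_i(x)=x$. Both $s_i$ and $\psi_i$ lie in the space $L^2_0(p_i)$ of centered square-integrable functions, and $\langle\psi_i,s_i\rangle=1$. Hence $J_i\ge1$, with equality only for a Gaussian source.

Fix the kernel $k(x,y)=\exp\{-(x-y)^2/2\ell^2\}$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Then $\|\Phi\|=1$, and $\Phi'$ and $\Phi''$ are bounded. The **kernel covariance operator** of $S_i$ is
$$\Sigma_i=\mathbb E[\tilde\Phi_i(S_i)\otimes\tilde\Phi_i(S_i)],\qquad \tilde\Phi_i=\Phi-\mathbb E\Phi(S_i).$$
It is injective, because functions in $\mathcal H$ are analytic and vanish at infinity. Let $(\lambda_{il},f_{il})_{l\ge1}$ be its eigenpairs in decreasing order. Since $\mathcal H$ is dense in $L^2(p_i)$, the functions
$$e_{il}=\lambda_{il}^{-1/2}\{f_{il}-\mathbb Ef_{il}(S_i)\}$$
form an orthonormal basis of $L^2_0(p_i)$.

### 2.2. Kernel ICA by the first kernel canonical correlation

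For a demixing matrix $W$, let $\mathbf K_i$ be the centered Gram matrix of $((WX_t)_i)_{t\le n}$. Write $(C_{ij})_{i\ne j}$ for a block operator with zero diagonal blocks. For $\kappa\in(0,1]$ and $r\in\{1,2\}$, define
$$T_i=\{\mathbf K_i(\mathbf K_i+n\kappa I)^{-1}\}^r,\qquad \rho_n(W)=\lambda_{\max}\big(-(T_i^{1/2}T_j^{1/2})_{i\ne j}\big).$$
The contrast of [1] is $-\frac12\log(1-\rho_n)$. The choice $r=1$ gives the exact penalized correlation, and $r=2$ is the form implemented in [1], up to a factor of two in $\kappa$. Our results hold for both.

Let $\hat W$ be a measurable minimizer of $\rho_n$ among the matrices for which $WX$ has identity sample covariance. If $\hat C$ is the sample covariance of $S$, these are the matrices with $WA=O\hat C^{-1/2}$ and $O$ orthogonal. The contrast is invariant under signed row permutations. We choose the representative whose $\hat O$ is closest to $I$, and study the error
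$$\hat E=\hat WA-I.$$

Let $\hat\Sigma_i$ and $\hat\Sigma_{ij}$ be the empirical kernel covariance and cross-covariance operators of the components of $WAS$. Put $q(\lambda)=\lambda^{r-1}/(\lambda+\kappa)^r$ and $\hat Q_i=q(\hat\Sigma_i)$. The centered sampling operators $L_i:\mathcal H\to\mathbb R^n$ satisfy $L_iL_i^*=\mathbf K_i/n$, $L_i^*L_i=\hat\Sigma_i$ and $L_i^*L_j=\hat\Sigma_{ij}$. Their polar decompositions give
$$\rho_n(W)=\lambda_{\max}\big(-(\hat Q_i^{1/2}\hat\Sigma_{ij}\hat Q_j^{1/2})_{i\ne j}\big).\tag{1}$$

### 2.3. Effective dimension

Let $\nu_i(u)=\#\{l:\lambda_{il}\ge e^{-u}\}$. Our other assumptions are as follows.

**(ii)** As $u\to\infty$, $\nu_i(u)\sim c_i\nu(u)$, where $c_i>0$ and $\nu$ is regularly varying with positive index.

**(iii)** $\kappa=\kappa_n\to0$, and $\kappa_n\ge n^{-\alpha}$ eventually, for some $\alpha<1/2$.

Section 6 verifies (ii) for two broad families of sources. The **effective dimension** is $N=\nu(\log(1/\kappa))$. It tends to infinity and is bounded by a power of $\log n$.

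## 3. Approximation of the contrast

### 3.1. Expansion and consistency

Define $a_i=\mathbb E\Phi'(S_i)=\mathbb E[\psi_i(S_i)\tilde\Phi_i(S_i)]$, $b_i=\mathbb E[S_i\tilde\Phi_i(S_i)]$, and
$$Z_{ij}=\delta\sum_t\tilde\Phi_i(S_{ti})\otimes\tilde\Phi_j(S_{tj}).$$
The summand is the influence function of the kernel cross-covariance operator [12], evaluated under independence.

**Lemma 3.1.** *Assume (i). Uniformly over $E=WA-I$ with $|E|\le1$, and for $i\ne j$,*
$$\|\hat\Sigma_i-\Sigma_i\|\le O_p(1)(\delta+|E|),$$
$$\|\hat\Sigma_{ij}-\delta Z_{ij}-E_{ij}\,a_i\otimes b_j-E_{ji}\,b_i\otimes a_j\|\le O_p(1)(\delta+|E|)^2.$$

**Lemma 3.2.** *Assume (i) and $\kappa_n\sqrt n\to\infty$. Let $W_0=\hat C^{-1/2}A^{-1}$. Then $\rho_n(W_0)=O_p(\delta/\kappa)$ and $\hat E=O_p(\delta+\rho_n(W_0))$.*

### 3.2. Gaussian approximation

Set
$$K_i=\#\{l:\lambda_{il}\ge\kappa N^5\},\qquad d_i=\#\{l:\lambda_{il}\ge\kappa N^{-5}\}.$$
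By (ii), both $K_i/N$ and $d_i/N$ tend to $c_i$. In $\bigoplus_i\mathbb R^{d_i}$, call the first $K_i$ coordinates of block $i$ **flat**. Let $\Lambda$ be diagonal, with weight $1$ on flat coordinates and weight $\{\lambda_{il}/(\lambda_{il}+\kappa)\}^{r/2}$ on the others.

Let $G$ be symmetric, with zero diagonal blocks and otherwise independent $\mathcal N(0,1)$ entries up to symmetry. Put $M=\Lambda G\Lambda$.

Let $\mathcal V=\bigoplus_i\operatorname{span}(s_i,\psi_i)$, with the $L^2$ inner products. Let $V$ map the $i$th summand to its first $d_i$ coefficients in the basis $(e_{il})$, and put $U=\Lambda V$. Finally, define the self-adjoint operator
$$H(E)=(E_{ij}\,\psi_i\otimes s_j+E_{ji}\,s_i\otimes\psi_j)_{i\ne j}\quad\text{on }\mathcal V.$$

**Lemma 3.3.** *Under (i)–(iii), $G$ can be constructed on an enlarged probability space so that, uniformly over $E=WA-I$ with $|E|\le N\delta$,*
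$$\sqrt n\,\rho_n(W)=\lambda_{\max}\big(M-\sqrt n\,UH(E)U^*\big)+o_p(N^{-1/2}).$$

## 4. Influence of a finite-rank perturbation on the largest eigenvalue

For $\omega\in[0,\infty)^m$, let
$$\varphi(\omega)=2\sum_i\Big(c_i\,\omega_i\sum_{j\ne i}\omega_j\Big)^{1/2}.$$
This function is homogeneous of degree one. On the simplex it equals $2\sum_i\sqrt{c_i\omega_i(1-\omega_i)}$, which is strictly concave with infinite inward slope at the boundary. It therefore has a unique maximizer $w$ on $\{\sum_i\omega_i\le1\}$, with $w_i>0$ and $\sum_iw_i=1$. Put
$$\gamma_i=\sqrt{c_i(1-w_i)/w_i},\qquad z_*=\varphi(w)=2\sum_iw_i\gamma_i.$$
On $\mathcal V$, let $\Gamma=\bigoplus_i\gamma_iI$, and let $\zeta$ be centered Gaussian with covariance $\bigoplus_i(1-w_i)I$.

**Lemma 4.1.** *The eigenvalue $F=\lambda_{\max}(M)$ is almost surely simple. Let $x$ be its unit eigenvector, with an independent random sign, and let $R$ be the pseudo-inverse of $FI-M$. Then:*

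*(a) $F/\sqrt N\to z_*$ in probability;*

*(b) $\|R\|=o_p(\sqrt N)$;*

*(c) $\sqrt N\,U^*RU\to\Gamma^{-1}$ in probability;*

*(d) $\zeta_n:=\sqrt N\,\Gamma U^*x$ converges in law to $\zeta$.*

**Theorem 4.1.** *Uniformly over compact sets of self-adjoint operators $H$ on $\mathcal V$ with $\Gamma+H\succ0$,*
$$\sqrt N\big\{\lambda_{\max}(M-\sqrt N\,UHU^*)-F\big\}=\big\langle\zeta_n,[(\Gamma+H)^{-1}-\Gamma^{-1}]\zeta_n\big\rangle+o_p(1).$$

Thus the contrast has a random slope at the true rotation, and its curvature balances that slope only at distance $\sqrt{N/n}$.

## 5. Convergence rate and limit law of kernel ICA

**Theorem 5.1.** *Under (i)–(iii), for every $m\ge2$,*
$$\hat E=O_p\big(\sqrt{N/n}\big),\qquad \lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|\hat E|\le\varepsilon\sqrt{N/n}\big)=0.$$
*In particular, $\sqrt n|\hat E|\to\infty$ in probability. Under (i) and (ii), for any sequence with $n^{-\alpha}\le\kappa_n\le1$ and $\alpha<1/2$, the estimator is root-$n$ consistent if and only if $\liminf\kappa_n>0$.*

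**Theorem 5.2.** *Assume (i)–(iii) and $m=2$. Let $\beta_k=\sqrt{J_k-1}$, and let $g_1,g_2,g_1',g_2'$ be independent standard normal variables. Then $\sqrt{n/N}\,\hat E_{12}$ converges in law to the almost surely unique minimizer of*
$$\sum_{k=1}^2\frac{\sqrt{c_2}\,g_k^2+\sqrt{c_1}\,g_k'^2-2\tau\beta_kg_kg_k'}{\sqrt{c_1c_2}-\tau^2\beta_k^2},\qquad |\tau|<\frac{(c_1c_2)^{1/4}}{\max_k\beta_k}.\tag{2}$$
*If $c_1=c_2=c$ and $J_1=J_2=J$, the limit of $\sqrt{n(J-1)/(cN)}\,\hat E_{12}$ has density*
$$\frac{1-x^2}{(1+x^2)^2},\qquad -1<x<1.\tag{3}$$

## 6. Examples

**Lemma 6.1.** *Assume (i).*

*(a) If $S_i$ is bounded, then $\nu_i(u)\sim u/\log u$.*

*(b) If $p_i>0$ and $\log p_i(x)\sim-x^2/(2v_i)$ as $|x|\to\infty$, then $\nu_i(u)\sim u/\operatorname{arccosh}(1+\ell^2/(2v_i))$.*

Part (b) includes every finite Gaussian mixture. For $\kappa=n^{-\alpha}$ with $0<\alpha<1/2$, Theorem 5.1 gives the following rates.

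| Sources | $N$, asymptotically | Exact order of the error |
|---|---|---|
| All Gaussian mixtures | $\alpha\log n$ | $\sqrt{\log n/n}$ |
| All bounded | $\alpha\log n/\log\log n$ | $\sqrt{\log n/(n\log\log n)}$ |

For two bounded sources with the same Fisher information $J$,
$$\Big\{\frac{(J-1)\,n\log\log n}{\alpha\log n}\Big\}^{1/2}\hat E_{12}$$
has limit density (3), whatever the bandwidth and the shapes of the densities.

## 7. Concluding remarks and future research

Minimizing the first kernel canonical correlation loses a factor $\sqrt N$ against the parametric rate. The loss holds with probability close to one, and it occurs however slowly the regularization vanishes.

Several cases are not covered. Assumption (ii) excludes polynomially decaying spectra, and sources whose effective dimensions have different orders. We do not treat infinite Fisher information, shrinking bandwidths, or $\kappa$ of order $n^{-1/2}$ or smaller. For $m\ge3$ we obtain the rate and the local limit of the contrast, but not the limit law of its minimizer.

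## Appendix A: Proofs

Constants $C$ and $c$ are positive, do not depend on $n$, and may change between lines. "With high probability" means with probability tending to one.

### A.1. Proof of Lemma 3.1

The first and second derivatives of $\hat\Sigma_i$ and $\hat\Sigma_{ij}$ in $E$ are bounded in Hilbert–Schmidt norm by $C(1+n^{-1}\sum_t|S_t|^2)=O_p(1)$. At $E=0$, Chebyshev's inequality in Hilbert space gives $\hat\Sigma_i=\Sigma_i+O_p(\delta)$ and $\hat\Sigma_{ij}=\delta Z_{ij}+O_p(\delta^2)$.

The derivative of $\hat\Sigma_{ij}$ in $E_{ik}$ at zero is the empirical covariance of $S_k\Phi'(S_i)$ and $\Phi(S_j)$. It is within $O_p(\delta)$ of the population covariance, which equals $a_i\otimes b_j$ if $k=j$ and zero otherwise. Row $j$ is symmetric, and the other rows do not enter. Taylor's theorem completes the proof. ∎

### A.2. Proof of Lemma 3.2

On $[0,1]$ we have $\lambda^2/4\le q(\lambda)\le1/\kappa$. Since $\hat C=I+O_p(\delta)$, Lemma 3.1 and (1) give $\rho_n(W_0)=O_p(\delta/\kappa)=o_p(1)$. Compressing (1) to two blocks gives, at $\hat W$,
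$$\|\hat\Sigma_i\hat\Sigma_{ij}\hat\Sigma_j\|\le4\|\hat Q_i^{1/2}\hat\Sigma_{ij}\hat Q_j^{1/2}\|\le4\rho_n(\hat W)\le4\rho_n(W_0).\tag{4}$$

The empirical operators converge uniformly on compact sets of $WA$, by the derivative bound in A.1. Their limits are continuous.

Suppose the population version of the left side of (4) vanishes at an orthogonal $O$ for all $i\ne j$. By injectivity, all cross-covariance operators vanish, so the components of $OS$ are pairwise independent [1, Theorem 2]. For nondegenerate independent sources with at most one Gaussian, this forces $O$ to be a signed permutation [13, Theorem 11]. Compactness now gives $\hat O\to I$ in probability.

Write $\hat O=\exp\Theta$, with $\Theta=o_p(1)$ antisymmetric. Then $\hat E=\Theta+O_p(\delta+|\Theta|^2)$, and Lemma 3.1 yields
$$\hat\Sigma_i\hat\Sigma_{ij}\hat\Sigma_j=\Theta_{ij}\,\Sigma_i(a_i\otimes b_j-b_i\otimes a_j)\Sigma_j+O_p(\delta+|\Theta|^2).$$
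We have
$$\langle a_i,f_{il}\rangle=\sqrt{\lambda_{il}}\,\langle\psi_i,e_{il}\rangle,\qquad\langle b_i,f_{il}\rangle=\sqrt{\lambda_{il}}\,\langle s_i,e_{il}\rangle,\tag{5}$$
and $\|\psi_i\otimes s_j-s_i\otimes\psi_j\|_{HS}^2=J_i+J_j-2>0$. The operator multiplying $\Theta_{ij}$ is therefore nonzero. Hence (4) gives $|\Theta|\le C\rho_n(W_0)+O_p(\delta+|\Theta|^2)$, and the quadratic term can be absorbed. ∎

### A.3. Proof of Lemma 3.3

By (iii), $N^k\delta/\kappa\to0$ for every fixed $k$. Potter's bounds for regularly varying functions give, for large $u$,
$$\sum_{l:\lambda_{il}<e^{-u}}\lambda_{il}\le\sum_{j\ge0}e^{-u-j}\nu_i(u+j+1)\le Ce^{-u}\nu(u).\tag{6}$$
In particular, $P_i=(\Sigma_i+\kappa I)^{-1}$ satisfies $\operatorname{tr}(\Sigma_iP_i)=O(N)$. Below, $P$, $\hat P$, $\Sigma$ and $\hat Q$ denote block diagonal operators, with $\hat P_i=(\hat\Sigma_i+\kappa I)^{-1}$.

*Step 1: linearization.* Let $\mathcal C=(\sqrt n\hat\Sigma_{ij})_{i\ne j}$, and let $\mathcal C_0$ be its linearization from Lemma 3.1. Put $\eta=N\delta/\kappa$. Then
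$$\|P^{1/2}(\mathcal C-\mathcal C_0)P^{1/2}\|=O_p(N\eta),\qquad\|P^{1/2}\mathcal C_0P^{1/2}\|=O_p(N).$$
The second bound uses (5) and $\mathbb E\|P_i^{1/2}Z_{ij}P_j^{1/2}\|_{HS}^2=\operatorname{tr}(\Sigma_iP_i)\operatorname{tr}(\Sigma_jP_j)$.

Lemma 3.1 also gives $P^{-1/2}\hat PP^{-1/2}=I+O_p(\eta)$. The operator $\hat Q$ equals $\hat P$ or $\hat P-\kappa\hat P^2$, and $\|\kappa P\|\le1$. Therefore $\hat Y=P^{-1/2}\hat QP^{-1/2}$ is within $O_p(\eta)$ of the positive contraction $Y=P^{-1/2}q(\Sigma)P^{-1/2}$.

The operators $\hat Q^{1/2}\mathcal C\hat Q^{1/2}$ and $\hat Y^{1/2}P^{1/2}\mathcal CP^{1/2}\hat Y^{1/2}$ have the same nonzero spectrum, and $\|\hat Y^{1/2}-Y^{1/2}\|\le\|\hat Y-Y\|^{1/2}$. Passing to coordinates by (5), we obtain
$$\sqrt n\rho_n=\lambda_{\max}\big(-\Lambda^\circ[\Xi+\sqrt nH(E)]\Lambda^\circ\big)+O_p(N\sqrt\eta).$$
Here $\Lambda^\circ$ has weights $\{\lambda_{il}/(\lambda_{il}+\kappa)\}^{r/2}$ for all $l\ge1$. The array $\Xi$ has zero diagonal blocks and entries
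$$\Xi_{il,jl'}=\delta\sum_te_{il}(S_{ti})e_{jl'}(S_{tj}),\qquad i\ne j.$$
The entries with $i<j$ are centered, uncorrelated and of variance one.

*Step 2: changing the weights.* Extend $\Lambda$ by zeros. On flat coordinates the two weights differ by at most $N^{-5}$. By (6), the squares of the discarded weights sum to $O(N^{-4})$. Thus $\|\Lambda-\Lambda^\circ\|_{HS}=O(N^{-2})$, while $\|\Lambda\|_{HS}=O(\sqrt N)$. Replacing $\Lambda^\circ$ by $\Lambda$ changes the noise term by $O_p(N^{-3/2})$ and the signal term by $O(N^{-1})$.

*Step 3: coupling.* We use Yurinskii's coupling [14, Chapter 10, Theorem 10]. A sum of independent centered vectors $\xi_t\in\mathbb R^D$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\varepsilon$ with probability at most $CB(1+|\log B|/D)$, where $B=D\varepsilon^{-3}\sum_t\mathbb E|\xi_t|^3$.

Apply this to the entries of $-\Lambda\Xi\Lambda$ with $i<j$, so that $D=O(N^2)$. Each squared weight is at most $\lambda_{il}/\kappa$, and $\sum_l\lambda_{il}e_{il}^2=\|\tilde\Phi_i\|^2\le4$. Hence $|\xi_t|\le C\delta/\kappa$ and $\sum_t\mathbb E|\xi_t|^3\le CN^2\delta/\kappa$. With $\varepsilon=1/N$ we get $B=O(N^7\delta/\kappa)\to0$.

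All the errors are $o_p(N^{-1/2})$. ∎

### A.4. Proof of Lemma 4.1

Index coordinates by $a,b$, and write $\sigma_a\in(0,1]$ for their weights. Let $F=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, with orthonormal eigenvectors $x=y_1,y_2,\ldots$. For a vector $y$, put $\omega_i(y)=\|(\Lambda y)_i\|^2$, where the subscript selects block $i$.

*Step 1: simplicity.* Almost surely $M\ne0$. Since $\operatorname{tr}M=0$, it follows that $F>0$. As a function of the independent entries of $G$, $F$ is convex and $\sqrt2$-Lipschitz, so it is almost surely differentiable.

Every unit top eigenvector gives a subgradient $(2\sigma_a\sigma_bx_ax_b)$. Since $F>0$, some entry $(a,b)$ of this subgradient is nonzero. A top eigenspace of dimension at least two would contain a unit vector vanishing at $a$, which would give a different subgradient.

*Step 2: upper bound.* We use the Gaussian comparison argument of [15, Section 7.3]. On the product of spheres $\|u_i\|^2=\omega_i$,
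$$\|u_i\otimes u_j-u_i'\otimes u_j'\|_{HS}^2\le\omega_j\|u_i-u_i'\|^2+\omega_i\|u_j-u_j'\|^2.$$
The increments of $\langle u,Gu\rangle$ are therefore dominated by those of $2\sum_i(\sum_{j\ne i}\omega_j)^{1/2}\langle g_i,u_i\rangle$, where the $g_i$ are independent standard Gaussian vectors. By the Sudakov–Fernique inequality, the expected supremum is at most $\sqrt N(\varphi(\omega)+o(1))$.

Gaussian concentration, a finite net of radii, and $\|G\|=O_p(\sqrt N)$ now give
$$\langle y,My\rangle\le\sqrt N\{\varphi(\omega(y))+o_p(1)\}\quad\text{uniformly over unit }y.\tag{7}$$
Concentration also gives $F-\mathbb EF=O_p(1)$. Hence $\limsup\mathbb EF/\sqrt N\le z_*$.

*Step 3: the resolvent outside the spectrum.* Work along any subsequence, and fix $z>\limsup\mathbb EF/\sqrt N$. With high probability, $\mathcal G=(z\sqrt NI-M)^{-1}$ satisfies $cI\preceq\sqrt N\mathcal G\preceq CI$. Let $h_i$ be the average of $\sqrt N\mathcal G_{aa}$ over the flat coordinates of block $i$.

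For such a coordinate, the Schur complement formula reads
$$1/\mathcal G_{aa}=z\sqrt N-\langle M_a,\mathcal G^{(a)}M_a\rangle,$$
where the column $M_a$ is independent of the resolvent $\mathcal G^{(a)}$ of the minor. Given the minor, the quadratic form has variance $O(1)$ and mean $\sum_b\sigma_b^2\mathcal G^{(a)}_{bb}$, summed over $b$ outside block $i$.

After padding by zeros, $\mathcal G^{(a)}$ differs from $\mathcal G$ by a rank-one matrix of norm $O(N^{-1/2})$. There are only $o(N)$ non-flat coordinates. Therefore
$$1=\sqrt N\mathcal G_{aa}\Big(z-\sum_{j\ne i}c_jh_j\Big)+o_p(1).$$
The errors are exchangeable in $a$ and bounded on the high-probability event above. Averaging gives $1/h_i=z-\sum_{j\ne i}c_jh_j+o_p(1)$. Multiply by $w_i$, sum over $i$, and use $(1-w_i)c_i=w_i\gamma_i^2$:
$$z-z_*=\sum_i\frac{w_i(1-\gamma_ih_i)^2}{h_i}+o_p(1).\tag{8}$$
Thus $z\ge z_*$. Together with Step 2, this proves $\mathbb EF/\sqrt N\to z_*$ and (a). By (7), $\omega(x)\to w$ in probability.

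From now on, let $z=z_N\downarrow z_*$ slowly enough that (8) still holds, that $0\prec\mathcal G\preceq I$ with high probability, and that the non-flat diagonal entries of $\mathcal G$ sum to $o_p(\sqrt N)$. Then (8) gives $h_i\to1/\gamma_i$ in probability.

*Step 4: the resolvent at the edge.* For $a,b$ in different blocks, eigenvalue perturbation gives
$$\partial_{ab}F=2\sigma_a\sigma_bx_ax_b,\qquad\partial_{ab}^2F=2\sigma_a^2\sigma_b^2\sum_{k\ge2}\frac{(x_ay_{kb}+x_by_{ka})^2}{F-\mu_k},$$
where the derivatives are in $G_{ab}$. Gaussian integration by parts gives
$$\mathbb E\,\partial_{ab}^2F\le\mathbb E[G_{ab}\,\partial_{ab}F],\tag{9}$$
because the singular part of the second derivative of a convex function is nonnegative. Summing over unordered pairs,
$$\mathbb E\sum_{k\ge2}\frac{\Delta_k}{F-\mu_k}\le\mathbb EF,\qquad\Delta_k=2\sum_{i\ne j}\{\omega_i(x)\omega_j(y_k)+\pi_{ki}\pi_{kj}\}\ge0,\tag{10}$$
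where $\pi_{ki}=\langle(\Lambda x)_i,(\Lambda y_k)_i\rangle$. Since $\sum_k\pi_{ki}^2\le1$, Step 3 yields
$$\frac1{\sqrt N}\sum_{k\ge2}\frac{\Delta_k}{z\sqrt N-\mu_k}\to2\sum_j\frac{(1-w_j)c_j}{\gamma_j}=z_*\quad\text{in probability}.$$

On the event $z\sqrt N>F$, put
$$D_k=\frac1{F-\mu_k}-\frac1{z\sqrt N-\mu_k}\ge0.$$
The last limit already accounts for all of $\mathbb EF\sim z_*\sqrt N$ in (10). By Fatou's lemma and Markov's inequality,
$$\sum_{k\ge2}\Delta_kD_k=o_p(\sqrt N).\tag{11}$$

Fix a small $\varepsilon>0$. If $\mu_k\ge(z_*-\varepsilon)\sqrt N$, apply (7) to $x$, $y_k$ and $(x\pm y_k)/\sqrt2$. With high probability, simultaneously for all such $k$, these four vectors have $\omega$ within $\varepsilon'$ of $w$, where $\varepsilon'\to0$ as $\varepsilon\to0$. Polarization gives $|\pi_{ki}|\le\varepsilon'$. For small enough $\varepsilon$, it follows that $\Delta_k\ge c$. By (11), these $D_k$ sum to $o_p(\sqrt N)$.

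For the remaining $O(N)$ indices, $D_k=o_p(N^{-1/2})$ uniformly, because $z\sqrt N-F=o_p(\sqrt N)$. Hence the trace norm of $R-\mathcal G$ is $o_p(\sqrt N)$. This proves (b). It also shows that
$$\sum_{a\text{ flat in block }i}R_{aa}=\Big(\frac{c_i}{\gamma_i}+o_p(1)\Big)\sqrt N,\qquad\|R\|_{HS}^2\le\|R\|\operatorname{tr}R=o_p(N),\tag{12}$$
and that $\operatorname{tr}R\le C\sqrt N$ with high probability.

*Step 5: individual coordinates.* The matrix $M$ is affine in the weights of any one block. Thus $\Psi=\mathbb EF$ is a convex, symmetric, differentiable function of those positive weights, and
$$\sigma_a\,\partial\Psi/\partial\sigma_a=2\,\mathbb E[Fx_a^2].$$
The partial derivatives of a convex symmetric function are ordered in the same way as its arguments. For any $a$ in block $i$ and any flat $b$ in that block, we get
$$\mathbb E[Fx_a^2]\le\mathbb E[Fx_b^2]\le\mathbb EF/K_i\le CN^{-1/2}.\tag{13}$$

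Summing (9) over $b$ alone gives $\mathbb E\sum_b\partial_{ab}^2F\le2\mathbb E[Fx_a^2]$. The inequality $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$, applied in the seminorm defined by $R$, gives
$$\sum_b\partial_{ab}^2F\ge\sigma_a^2R_{aa}\sum_{j\ne i}\omega_j(x)-2x_a^2\operatorname{tr}R.$$
The left side is always nonnegative. Let $\mathcal A$ be the high-probability event on which $F\ge z_*\sqrt N/2$, $\operatorname{tr}R\le C\sqrt N$, and $\omega_j(x)\ge w_j/2$ for all $j$. Then, uniformly in $a$,
$$\mathbb E[1_{\mathcal A}x_a^2]\le C/N,\qquad\mathbb E[1_{\mathcal A}\sigma_a^2R_{aa}]\le C/\sqrt N.\tag{14}$$

*Step 6: fixed directions.* Split $V=V'+V''$ into its flat and non-flat rows. The space $\mathcal V$ is fixed and $K_i\to\infty$, so $V'^*V'\to I$ and $\|V''\|\to0$.

The law of $M$ and the event $\mathcal A$ are invariant under coordinate sign changes. Cross terms therefore vanish in expectation, and (14) gives, for every deterministic $v$,
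$$\mathbb E[1_{\mathcal A}\langle\Lambda v,x\rangle^2]\le C\|v\|^2/N,\qquad\mathbb E[1_{\mathcal A}\langle\Lambda v,R\Lambda v\rangle]\le C\|v\|^2/\sqrt N.$$
By these bounds and the Cauchy–Schwarz inequality for $R\succeq0$, we may replace $U$ by $V'$ in (c) and (d). By (14), the non-flat part of $x$ has norm $o_p(1)$.

The law of $M$ is also invariant under independent rotations of the flat parts of the blocks. Apply Haar-distributed rotations, conditionally on $(M,x)$. The flat parts of $x$ become independent and uniform on spheres, whose squared radii tend to $w_i$. Hence $\sqrt NV'^*x$ has a centered Gaussian limit with covariance $\bigoplus_i(w_i/c_i)I$. Since $\gamma_i^2w_i/c_i=1-w_i$, this proves (d).

For a flat unit vector $v$ in block $i$, the conditional mean of $\langle v,Rv\rangle$ is the flat trace in (12) divided by $K_i$. For orthogonal flat unit vectors $v,v'$, each supported in one block, $\langle v,Rv'\rangle$ has conditional mean zero. In both cases the conditional variance is at most $C\|R\|_{HS}^2/N^2=o_p(1/N)$. This proves (c). ∎

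### A.5. Proof of Theorem 4.1

Let $y$ range over a bounded interval, and let $R_y$ be the inverse of $(F+y/\sqrt N)I-M$ on $x^\perp$, extended by zero. By Lemma 4.1(b),
$$(1-o_p(1))R\preceq R_y\preceq(1+o_p(1))R.$$
Hence $\Omega_y=\sqrt NU^*R_yU\to\Gamma^{-1}$ in probability, uniformly in $y$.

Consider
$$D=(F+y/\sqrt N)I-M+\sqrt N\,UHU^*.$$
Its compression to $x^\perp$ is positive definite with high probability, because $I+\Omega_y^{1/2}H\Omega_y^{1/2}\succ0$ uniformly over the given compact set. Put $\xi=\sqrt NU^*x$. By the Woodbury identity, $\sqrt N$ times the Schur complement of this compression equals
$$y+\langle\xi,H\xi\rangle-\langle H\xi,(\Omega_y^{-1}+H)^{-1}H\xi\rangle.$$
Since $H-H(\Gamma+H)^{-1}H=\Gamma-\Gamma(\Gamma+H)^{-1}\Gamma$, this is
$$y-\langle\zeta_n,[(\Gamma+H)^{-1}-\Gamma^{-1}]\zeta_n\rangle+o_p(1),$$
uniformly in $y$ and $H$.

The Schur complement is nonnegative exactly when $\lambda_{\max}(M-\sqrt NUHU^*)\le F+y/\sqrt N$. The quadratic form in $\zeta_n$ is uniformly $O_p(1)$, so bounded intervals of $y$ suffice. ∎

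### A.6. Proof of Theorem 5.1

Lemmas 3.3 and 4.1(a) give $\rho_n(W_0)=O_p(\delta\sqrt N)$. Lemma 3.2 then gives the upper bound.

For antisymmetric $\tau$, define the feasible matrix $W(\tau)$ by
$$W(\tau)A=\exp(\delta\sqrt N\tau)\,\hat C^{-1/2}.$$
With high probability $\hat W=W(\hat\tau)$, where $\hat\tau=O_p(1)$. Uniformly for bounded $\tau$,
$$W(\tau)A-I=\delta\sqrt N(\tau+\epsilon_n)+O_p(N\delta^2),\qquad\epsilon_n=\frac{\hat C^{-1/2}-I}{\delta\sqrt N}=o_p(1).$$
In particular, $\sqrt{n/N}\hat E=\hat\tau+o_p(1)$. By Lemma 3.3, uniformly on bounded sets,
$$\sqrt N\{\sqrt n\rho_n(W(\tau))-F\}=f_n(\tau)+o_p(1),\tag{15}$$
where
$$f_n(\tau)=\sqrt N\big\{\lambda_{\max}\big(M-\sqrt N\,UH(\tau+\epsilon_n)U^*\big)-F\big\}$$
is convex. Let
$$\mathcal O=\{\tau:\Gamma+H(\tau)\succ0\},\qquad f(\tau;\zeta)=\langle\zeta,(\Gamma+H(\tau))^{-1}\zeta\rangle.$$
Theorem 4.1 is uniform in $H$, so it applies although $\epsilon_n$ depends on the data. Uniformly on compact subsets of $\mathcal O$,
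$$f_n(\tau)=f(\tau;\zeta_n)-f(0;\zeta_n)+o_p(1).\tag{16}$$

Fix a closed ball $\mathcal B\subset\mathcal O$ centered at zero. For $\varepsilon$ below its radius, (15), (16) and the portmanteau theorem give
$$\limsup_n\mathbb P(|\hat\tau|\le\varepsilon)\le\mathbb P\Big(\min_{|\tau|\le\varepsilon}f(\tau;\zeta)=\min_{\mathcal B}f(\tau;\zeta)\Big).$$
As $\varepsilon\downarrow0$, the right side decreases to the probability that zero minimizes $f$ on $\mathcal B$.

For a fixed antisymmetric $\tau\ne0$, the directional derivative of $f$ at zero is $-\langle\Gamma^{-1}\zeta,H(\tau)\Gamma^{-1}\zeta\rangle$. Since $J_i+J_j>2$, we have $H(\tau)\ne0$. The derivative is thus a nonzero quadratic form in a nondegenerate Gaussian vector, and is almost surely nonzero. This proves the lower bound.

If $\liminf\kappa_n>0$, Lemma 3.2 gives $\hat E=O_p(\delta)$. Otherwise, apply the lower bound along a subsequence on which $\kappa_n\to0$. ∎

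### A.7. Proof of Theorem 5.2

For $m=2$ we have $w=(1/2,1/2)$ and $\gamma_i=\sqrt{c_i}$. Identify $\tau$ with its $(1,2)$ entry. Write $\psi_i=s_i+\beta_iu_i$, where $u_i$ is a unit vector orthogonal to $s_i$, omitted if $\beta_i=0$. The off-diagonal block of $H(\tau)$ is
$$\tau(\beta_1\,u_1\otimes s_2-\beta_2\,s_1\otimes u_2).$$
Thus $\Gamma+H(\tau)$ splits over the pairs $(u_1,s_2)$ and $(s_1,u_2)$. Inverting the two blocks shows that $f$ has the law of (2), up to a positive factor and terms constant in $\tau$.

Put $t_k=\tau\beta_k/(c_1c_2)^{1/4}$. The $k$th term of (2) has the form $A_k/(1+t_k)+B_k/(1-t_k)$, with $A_k,B_k>0$ almost surely. Hence $f$ is strictly convex and tends to infinity at both ends of $\mathcal O$. Its minimizer $\tau_*(\zeta)$ is unique, interior, and almost everywhere continuous in $\zeta$.

We now use the standard convexity argument [16]. Fix a probability tolerance and a sufficiently small $\varepsilon>0$. Up to that tolerance, for large $n$, the points $\tau_*(\zeta_n)\pm\varepsilon$ lie in a fixed compact subset of $\mathcal O$, and $f(\cdot;\zeta_n)$ exceeds its minimum there by a fixed $\eta>0$. By (16) and convexity,
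$$f_n(\tau)\ge f_n(\tau_*(\zeta_n))+\eta/2\qquad\text{whenever }|\tau-\tau_*(\zeta_n)|\ge\varepsilon.$$
Since $\hat\tau$ is tight, (15) gives $\hat\tau-\tau_*(\zeta_n)=o_p(1)$. The continuous mapping theorem proves the first assertion.

In the symmetric case, put $t=\tau\sqrt{(J-1)/c}$. The criterion is proportional to $Y_1/(1+t)+Y_2/(1-t)$, where $Y_1,Y_2$ are independent $\chi^2_2$ variables. Its minimizer satisfies $(1+t)/(1-t)=\sqrt{Y_1/Y_2}$. Since $\mathbb P(Y_1/Y_2\le v)=v/(1+v)$,
$$\mathbb P(t\le x)=\frac{(1+x)^2}{2(1+x^2)},\qquad|x|<1.$$
Differentiation gives (3). ∎

### A.8. Proof of Lemma 6.1

Centering is a rank-one change, so it alters $\nu_i$ by at most one. We may therefore use the eigenvalues $\lambda_l'$ of $\mathbb E[\Phi(S_i)\otimes\Phi(S_i)]$.

(a) Rescale so that $\ell=1$. The functions $x^le^{-x^2/2}/\sqrt{l!}$, $l\ge0$, form an orthonormal basis of $\mathcal H$. The min–max principle gives
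$$\lambda_{d+1}'\le\mathbb E\Big[e^{-S_i^2}\sum_{l\ge d}\frac{S_i^{2l}}{l!}\Big]\le\frac{\mathbb ES_i^{2d}}{d!}\le\frac{C^d}{d!}.$$

The continuous density $p_i$ is bounded below on some compact interval $\mathcal I$. Let $f=\pi(x)e^{-x^2/2}$, where $\pi(x)=\sum_{l\le d}\theta_lx^l$. The coefficients of the orthonormal Legendre polynomials on $\mathcal I$ grow at most exponentially with the degree. Hence
$$\|f\|_{\mathcal H}^2=\sum_{l\le d}l!\,\theta_l^2\le d!\,C^{d+1}\int_{\mathcal I}\pi^2\le d!\,C'^{\,d+1}\,\mathbb Ef(S_i)^2.$$
Thus $\lambda_{d+1}'\ge C'^{-d-1}/d!$. It follows that $\log(1/\lambda_l')\sim l\log l$, which gives (a).

(b) Under $\mathcal N(0,v)$, the eigenvalues form a geometric sequence with ratio $\exp\{-\operatorname{arccosh}(1+\ell^2/(2v))\}$ [17, Section 4.3.1]. For each small $\varepsilon>0$, the density $p_i$ lies between constant multiples of the centered normal densities with variances $v_i-\varepsilon$ and $v_i+\varepsilon$. The min–max principle transfers these bounds to the eigenvalues. Count the eigenvalues and let $\varepsilon\downarrow0$. ∎

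## Appendix B: Symbols

| Symbol | Meaning |
|---|---|
| $\psi_i,\ J_i$ | Score and Fisher information of source $i$ |
| $\rho_n,\ \hat E$ | Contrast and estimation error |
| $\kappa,\ N$ | Regularization parameter and effective dimension |
| $M,\ F,\ x,\ R$ | Gaussian matrix, its top eigenvalue and eigenvector, and the pseudo-inverse of $FI-M$ |
| $H(E)$ | Finite-rank perturbation caused by a demixing error $E$ |
| $\Gamma,\ \zeta$ | Operator and Gaussian vector in the limiting contrast |
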